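# The Expressive Power of Temporal Safe Beliefs beyond Finite Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal safe beliefs are defined by a fixpoint condition over a base logic. Cabalar et al. (2026) showed that they are the temporal equilibrium models whenever the base logic lies between a logic of persistent frames of bounded depth and temporal here-and-there. For three base logics of unbounded depth, we determine which sets of traces are described by the safe beliefs of a single formula with finitely many auxiliary atoms.

Over the intuitionistic temporal logic $\mathrm{ITL^e}$, and over Gödel temporal logic in its Kripke semantics, these are exactly the $\omega$-regular sets, and the existence of a safe belief is decidable. The logic $\mathrm{ITL^p}$ of persistent frames lies between these two and behaves very differently. When the auxiliary atoms are true throughout, its safe beliefs define exactly the $\Pi^1_1$ sets with finitely many residuals. When they are unrestricted and hidden, its safe beliefs define exactly the $\Sigma^1_2$ sets with finitely many residuals. The existence of an $\mathrm{ITL^p}$-safe belief is $\Sigma^1_2$-complete. The results for $\mathrm{ITL^p}$ also hold for consistent completions in the sense of Pearce.

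## 1 Introduction

Temporal equilibrium logic (TEL; Aguado et al. 2013) gives an answer set semantics to formulas of linear-time temporal logic. It selects minimal models in temporal here-and-there (THT), as equilibrium logic (Pearce 2006) does in the propositional case. The temporal equilibrium models of a formula form an $\omega$-regular set (Cabalar and Demri 2011), and deciding whether there is one is EXPSPACE-complete (Bozzelli and Pearce 2015). The expressive power of TEL was studied further by Bozzelli and Pearce (2016).

Answer sets can also be described through entailment. Osorio et al. (2005) call a set of atoms a *safe belief* if its members follow, consistently, once we assume their double negations and the negations of all other atoms. For a propositional formula, every intermediate logic other than classical logic yields the same safe beliefs. Cabalar et al. (2026) introduced temporal safe beliefs and proved a similar invariance for the logics between $\mathrm{ITL^{BD_n}}$, the logic of persistent frames of depth at most $n$, and THT. They asked whether it extends to $\mathrm{ITL^e}$, $\mathrm{ITL^p}$ and Gödel temporal logic (GTL).

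A short example shows that it does not (Example 1), so these logics induce nonmonotonic semantics different from TEL. In this paper we ask what those semantics can express. We call a set of traces *definable* if it is the set of safe beliefs of a formula, up to auxiliary atoms that are always true. It is *projectively definable* if arbitrary auxiliary atoms may be hidden. A set is *finite-state* if it has finitely many residuals. The answer is as follows.

| Base logic | Definable sets | Projectively definable sets | Existence of a safe belief |
|---|---|---|---|
| GTL | $\omega$-regular | $\omega$-regular | decidable |
| $\mathrm{ITL^p}$ | finite-state $\Pi^1_1$ | finite-state $\Sigma^1_2$ | $\Sigma^1_2$-complete |
| $\mathrm{ITL^e}$ | $\omega$-regular | $\omega$-regular | decidable |

The logics are listed from strongest to weakest, so expressive power is not monotone in the base logic.

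The middle row meets two obstacles.

First, the complexity of a base logic need not pass to its safe beliefs. The theorem of Osorio et al. covers undecidable intermediate logics, whose safe beliefs are just the answer sets. The reason is that a countermodel to safety remains one when we move up to any world that still misses an atom. Anything stored in its lower part can be lost in this way. This forces safe beliefs to be finite-state, and it means that an encoded computation must be sound however its beginning is corrupted.

Second, an exact characterisation requires the encoded computation to record the trace in real time. We store finite words in finite posets from which one fixed pair of operations recovers them bit by bit, and we stack infinitely many of these posets.

Several ingredients are borrowed. Our posets extend the Rieger–Nishimura ladder (Nishimura 1960), and ladder-like frames are a standard means of encoding machines in intermediate logics (see Chagrov and Zakharyaschev 1997). The formula in Section 5 uses the saturation technique of Eiter and Gottlob (1995). The bound for $\mathrm{ITL^e}$ combines the stratification and tree normalisation of Balbiani et al. (2020) with breakpoints in the style of Miyano and Hayashi (1984). The bound for GTL adapts the quasimodels of Aguilera et al. (2025). Those works on $\mathrm{ITL^e}$ and GTL decide validity, whereas we must keep track of a whole trace.

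Sections 2 and 3 fix the logics and define safe beliefs. Section 4 proves the upper bounds and Section 5 gives the encoding. Section 6 derives the main theorems and extends them to completions. Routine proofs are in the appendix.

## 2 Intuitionistic Temporal Logics

Formulas are built from a finite set $P$ of atoms using $\bot,\wedge,\vee,\to,\bigcirc,\mathsf U,\mathsf R$. We put $\neg\alpha:=\alpha\to\bot$, $\Box\alpha:=\bot\,\mathsf R\,\alpha$ and $\Diamond\alpha:=\neg\bot\,\mathsf U\,\alpha$. A *trace* is a word $T\in(2^P)^\omega$, and $T\models\varphi$ denotes classical satisfaction.

A *model* $(W,\preccurlyeq,S,V)$ consists of a poset and monotone maps $S:W\to W$ and $V:W\to2^P$. We say that $w$ *sees* $v$ if $w\preccurlyeq v$. Atoms, $\bot$, $\wedge$ and $\vee$ are evaluated at each world as usual, and:

- $w\models\alpha\to\beta$ iff every $v\succcurlyeq w$ that satisfies $\alpha$ satisfies $\beta$;
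- $w\models\bigcirc\alpha$ iff $S(w)\models\alpha$;
- $w\models\alpha\,\mathsf U\,\beta$ iff, for some $k$, $S^k(w)\models\beta$ and $S^i(w)\models\alpha$ for all $i<k$;
- $w\models\alpha\,\mathsf R\,\beta$ iff, for all $k$, $S^k(w)\models\beta$ or $S^i(w)\models\alpha$ for some $i<k$.

Truth is monotone along $\preccurlyeq$ (Balbiani et al. 2020, Proposition 1). A model is *persistent* if $S(w)\preccurlyeq u$ implies $u=S(v)$ for some $v\succcurlyeq w$.

Let $F$ be a poset with a least element $r$, its *root*. A *product model* over $F$ has the worlds $F\times\mathbb N$, with each $F\times\{i\}$ ordered as $F$ and with $S(v,i)=(v,i+1)$. The *trace of a point* $v\in F$ is $(V(v,i))_{i\ge0}$.

We identify each logic with its class of models:

- $\mathrm{ITL^e}$ has all models;
- $\mathrm{ITL^p}$ has the persistent models;
- GTL has the product models over chains;
- THT has the product models over the two-element chain.

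Consistency and consequence refer to *pointed* models, that is, to truth at one world.

**Proposition 1.** *Let $w$ be a world of a persistent model. In the product model over $\{v\mid w\preccurlyeq v\}$ that gives $(v,i)$ the atoms of $S^i(v)$, the world $(v,i)$ satisfies the same formulas as $S^i(v)$.*

For $\mathrm{ITL^p}$ and GTL we therefore consider only product models, pointed at $(r,0)$.

### 2.1 Types and labellings

Given a formula $\varphi$, let $\Phi$ be the set of subformulas of $\varphi$ and of the formulas $\neg\neg p$, $p\in P$. The *type* of a world is the set of members of $\Phi$ true there. The *history* of a model pointed at $w$ is the sequence of types of $w,S(w),S^2(w),\dots$.

The *eventualities* of a set $a\subseteq\Phi$ are of two kinds. A formula $\alpha\,\mathsf U\,\beta\in a$ is an eventuality *fulfilled* by the sets containing $\beta$. A formula $\alpha\,\mathsf R\,\beta\in\Phi\setminus a$ is an eventuality fulfilled by the sets omitting $\beta$. Consider the following conditions on a labelling $\lambda:W\to2^\Phi$, where all formulas range over $\Phi$.

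**L1.** The map $\lambda$ is monotone, each label treats $\bot,\wedge,\vee$ classically, and $\alpha\to\beta\in\lambda(v)$ iff every $v'\succcurlyeq v$ with $\alpha\in\lambda(v')$ has $\beta\in\lambda(v')$.

**L2.** For each pair $(a,b)=(\lambda(v),\lambda(S(v)))$:

- $\bigcirc\alpha\in a$ iff $\alpha\in b$;
- $\alpha\,\mathsf U\,\beta\in a$ iff $\beta\in a$ or ($\alpha\in a$ and $\alpha\,\mathsf U\,\beta\in b$);
- $\alpha\,\mathsf R\,\beta\in a$ iff $\beta\in a$ and ($\alpha\in a$ or $\alpha\,\mathsf R\,\beta\in b$).

**L3.** Each eventuality of $\lambda(v)$ is fulfilled by $\lambda(S^k(v))$ for some $k\ge0$.

Under L2, an eventuality of $a$ that $a$ does not fulfil is an eventuality of $b$.

**Proposition 2.** *Let $S$ be a monotone map on a poset $W$. A labelling satisfies L1–L3 iff it assigns to each world its type in some model on $(W,\preccurlyeq,S)$.*

### 2.2 Sets of infinite words

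By Büchi's theorem (1962), sets of $\omega$-words definable in monadic second-order logic (MSO) are effectively $\omega$-regular. The $\omega$-regular sets are effectively closed under Boolean operations and projections.

The classes $\Sigma^1_1,\Pi^1_1,\Sigma^1_2$ are the lightface ones. We use the following facts, all uniform in indices (see Moschovakis 2009).

- The class $\Pi^1_1$ is closed under number quantifiers and computable substitutions.
- The $\Sigma^1_2$ sets are the projections of $\Pi^1_1$ sets along $\{0,1\}^\omega$.
- For each $\Sigma^1_1$ set $K$ there is a decidable prefix-closed set $\mathcal B$ of pairs of finite sequences such that $x\in K$ iff some $f\in\mathbb N^\omega$ has $(x|n,f|n)\in\mathcal B$ for all $n$. Here $x|n$ is the prefix of length $n$.

The *residual* of $L$ by a finite word $u$ is $u^{-1}L=\{x\mid ux\in L\}$. Following Staiger (1983), $L$ is *finite-state* if it has finitely many residuals. Such sets include the $\omega$-regular ones and are closed under Boolean operations. They are also closed under projections, since a residual of a projection is a union of projections of residuals.

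For finite-state $L$, let $\xi_L(x)$ be the word whose $i$th letter is $((x|i)^{-1}L,\;x_i)$. A finite automaton computes it from $x$ letter by letter. Two words *share a suffix* if some suffix of one equals some suffix of the other. Directly from the definitions,

$$\text{if }\xi_L(x)\text{ and }\xi_L(x')\text{ share a suffix, then }x\in L\iff x'\in L.\tag{1}$$

## 3 Temporal Safe Beliefs

For a trace $T$, let
$$\Delta_T=\{\bigcirc^i\neg\neg p\mid p\in T_i\}\cup\{\bigcirc^i\neg p\mid p\in P\setminus T_i\}.$$
Below, $\mathrm X$ is one of our four logics.

**Definition 1** (Cabalar et al. 2026). The trace $T$ is an *X-safe belief* of $\varphi$ if $\{\varphi\}\cup\Delta_T$ is X-consistent and entails $\bigcirc^ip$ in X whenever $p\in T_i$. We write $\mathrm{SB_X}(\varphi)$ for the set of these traces.

Cabalar et al. prove that $\mathrm{SB_{THT}}(\varphi)$ is the set of temporal equilibrium models of $\varphi$.

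An *X-challenge* to $T$ is a pointed X-model of $\{\varphi\}\cup\Delta_T$ that falsifies some $\bigcirc^ip$ with $p\in T_i$.

**Proposition 3.** *$T\in\mathrm{SB_X}(\varphi)$ iff $T\models\varphi$ and $T$ has no X-challenge. Hence*
$$\mathrm{SB_{ITL^e}}(\varphi)\subseteq\mathrm{SB_{ITL^p}}(\varphi)\subseteq\mathrm{SB_{GTL}}(\varphi)\subseteq\mathrm{SB_{THT}}(\varphi).$$

**Example 1.** Let $\varphi=\Box\neg\neg p\wedge\Box(\bigcirc p\to p)\wedge\Box((p\to\bigcirc p)\to p)$. Its only classical model is $\{p\}^\omega$. Suppose that $p$ fails at $(r,i)$ in a THT model of $\varphi$. Then it fails at $(r,i+1)$, so $p\to\bigcirc p$ holds at $(r,i)$, contradicting the last conjunct. Thus $\{p\}^\omega$ is an equilibrium model. However, the product model over the chain $\mathbb N$ with $p$ true at $(v,i)$ iff $v>i$ is a GTL-challenge to it.

**Definition 2.** Let $P$ be the disjoint union of a set $P_0$ of *visible* atoms and a set $A$ of *auxiliary* atoms, and let $\Lambda=2^{P_0}$. For $x\in\Lambda^\omega$ put $x^A=(x_i\cup A)_{i\ge0}$. Let $L\subseteq\Lambda^\omega$.

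- The formula $\varphi$ *defines* $L$ in X if $\mathrm{SB_X}(\varphi)=\{x^A\mid x\in L\}$.
- It *projectively defines* $L$ in X if $L$ is the set of restrictions to $P_0$ of members of $\mathrm{SB_X}(\varphi)$.

The set $L$ is *(projectively) definable* if this holds for some finite $A$ and some $\varphi$.

## 4 Upper Bounds for Temporal Safe Beliefs

Fix $\varphi$ and $\Phi$. A pointed model with history $(a_i)_{i\ge0}$ is a challenge to $T$ exactly when

$$\varphi\in a_0,\quad \neg\neg p\in a_i\text{ for }p\in T_i,\quad\neg p\in a_i\text{ for }p\notin T_i,\quad\text{and }T_i\not\subseteq a_i\text{ for some }i.\tag{2}$$

For $\mathrm{ITL^e}$ and GTL it therefore suffices to describe the set of histories.

### 4.1 Arbitrary models

Trees are ordered with the root least. A *retraction* of a labelled tree is a monotone, label-preserving, idempotent self-map that fixes the root. Its image is again a tree.

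**Lemma 1.** *There is a nondecreasing function $f$, computable from $\Phi$, with the following property. For every finite tree with a monotone labelling in $2^\Phi$, and every set $Q$ of at most $m$ nodes, some retraction fixes $Q$ pointwise and has at most $f(m)$ nodes in its image.*

**Lemma 2.** *The set of histories of pointed $\mathrm{ITL^e}$ models is effectively $\omega$-regular.*

*Proof.* Call a model *layered* if its poset is a disjoint union of finite trees $W_0,W_1,\dots$ and $S$ maps $W_i$ into $W_{i+1}$, root to root. We point it at the root of $W_0$.

We first show that every pointed model $(\mathfrak M,w)$ has the history of a layered model. We build trees $W_i$ with monotone maps $g_i$ into $\mathfrak M$. Start $W_0$ with one node, mapped to $w$. Start $W_{i+1}$ with a copy of $W_i$, mapped by $S\circ g_i$, and let the successor of a node be its copy. Label each node with the type of its image.

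Each tree is then completed as follows. Whenever the label of a node $v$ omits both $\alpha\to\beta\in\Phi$ and $\alpha$, give $v$ one new child, mapped to a world above $g_i(v)$ that satisfies $\alpha$ and not $\beta$. Treat new nodes in the same way. This terminates, because labels grow strictly along new edges. If a label contains $\alpha$ and omits $\alpha\to\beta$, the node is its own witness. So L1 holds, and L2 and L3 are inherited from $\mathfrak M$. Proposition 2 gives the layered model.

Next we bound the layers. We choose times $0=t_0<t_1<\cdots$ and, by Lemma 1, retractions $\pi_i$ of $W_i$ with images $N_i$.

1. At time $t_j$, take $Q=\emptyset$, so that $|N_{t_j}|\le f(0)$.
2. Choose $t_{j+1}>t_j$ so that every eventuality of every node in $N_{t_j}$ is fulfilled along $S$ before time $t_{j+1}$.
3. For $t_j<i<t_{j+1}$, take $Q=S^{i-t_j}(N_{t_j})$.

Every $N_i$ has at most $f(f(0))$ nodes. On $N_i$ define the monotone map $S'=\pi_{i+1}\circ S$.

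Condition L1 holds on $N_i$, since a witness $v'\succcurlyeq v$ in $W_i$ gives a witness $\pi_i(v')\succcurlyeq\pi_i(v)=v$. Condition L2 holds because retractions preserve labels. For L3, an eventuality is either fulfilled before the next time $t_j$ or passes to a node of $N_{t_j}$. From that node, $S'$ follows $S$ up to time $t_{j+1}-1$, so the eventuality is fulfilled. The history is unchanged.

A layered model with layers of this bounded size is an $\omega$-word over a finite alphabet, each letter giving a labelled tree and its map to the next. Conditions L1 and L2 concern adjacent letters. Condition L3 is expressible in MSO, since the orbit of a node is described by finitely many sets of positions. The set of histories is a projection of this MSO-definable set. ∎

### 4.2 Linear models

**Lemma 3.** *The set of histories of pointed GTL models is effectively $\omega$-regular.*

*Proof.* Consider sequences $(C_i,\rho_i)_{i\ge0}$ with $C_i\subseteq 2^\Phi$ and $\rho_i\subseteq C_i\times C_{i+1}$. A *path* is a sequence whose consecutive members are related by the $\rho_i$. We impose three MSO-definable conditions.

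1. Each $C_i$ is a nonempty chain under inclusion, and satisfies L1 when each set labels itself.
2. Each $\rho_i$ is a chain in the componentwise order, projects onto both $C_i$ and $C_{i+1}$, and consists of pairs satisfying L2.
3. Each eventuality of each $a\in C_i$ is fulfilled along some path from $a$. Each eventuality of $\min C_i$ is fulfilled by some $\min C_j$ with $j\ge i$.

A product model over a chain gives such a sequence. Take for $C_i$ the types at time $i$, and for $\rho_i$ the pairs of types of $(v,i)$ and $(v,i+1)$. Its history is $(\min C_i)_i$. It remains to show that, conversely, $(\min C_i)_i$ is always a history.

By condition 2, the pointwise maximum and minimum of two paths are paths. We maintain a finite chain of paths on $[0,n]$, empty at the start, and at stage $n$ we do two things.

First, we make every $c\in C_n$ an endpoint. If $c$ is not one, take any path $q$ from time $0$ to $c$. Let $q^-$ be the greatest current path ending below $c$, and $q^+$ the least one ending above $c$. Insert $\min(\max(q,q^-),q^+)$, omitting a bound that does not exist. This path ends in $c$ and is comparable with all current paths.

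Second, we extend all paths using a function $C_n\to C_{n+1}$ contained in $\rho_n$. Any such function is monotone, so the paths still form a chain. We may prescribe its value at one argument. Over finitely many stages we can thus steer a chosen path until it fulfils a chosen eventuality of its endpoint. We schedule the stages so that every pair of a path and a formula receives this attention infinitely often.

Let $F$ be the resulting chain of infinite paths, together with the least path $(\min C_i)_i$. Label $(q,i)$ by $q_i$. Conditions L2 and L3 hold by construction. For L1, every $c\in C_i$ lies on some path in $F$, and that path is above $q$ if $c\supsetneq q_i$. Proposition 2 completes the proof. ∎

### 4.3 Persistent models

**Lemma 4.** *The set $\mathrm{SB_{ITL^p}}(\varphi)$ is $\Pi^1_1$, uniformly in $\varphi$.*

*Proof.* In a product challenge, choose a witness for each point $v$, time $i$ and implication in $\Phi$ that fails at $(v,i)$. Close $\{r\}$ under these choices. On the resulting countable subposet the old types still satisfy L1–L3. So $T$ has a challenge iff there is a rooted poset $F$ on a subset of $\mathbb N$ and a labelling of $F\times\mathbb N$ satisfying L1–L3 and (2). These conditions are arithmetical, as is $T\models\varphi$. Now apply Proposition 3. ∎

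The next lemma is what remains of the contraction argument of Cabalar et al. at infinite depth. After moving up, a challenge looks like a THT model on any prescribed finite interval of time.

**Lemma 5.** *The set $\mathrm{SB_{ITL^p}}(\varphi)$ is finite-state.*

*Proof.* The classical models of $\varphi$ form an $\omega$-regular set, so it suffices to treat the set of traces that have a challenge.

A *head* over a word $u=u_0\cdots u_{k-1}$ consists of subsets $h_0,\dots,h_k,t_0,\dots,t_k$ of $\Phi$ such that:

- $\varphi\in h_0$;
- for $i\le k$, the two-element chain with lower label $h_i$ and upper label $t_i$ satisfies L1;
- for $i<k$, the pairs $(h_i,h_{i+1})$ and $(t_i,t_{i+1})$ satisfy L2, and $t_i\cap P=u_i$.

Its *interface* is $(h_k,t_k,e)$, where $e=1$ if $h_i\cap P\ne u_i$ for some $i<k$, and $e=0$ otherwise.

Call a set of points *cofinal* if every point sees one of its members. A trace $T'$ *supports* $(h,t,e)$ if there are a product model of $\Delta_{T'}$ and a cofinal upset $O$ of its poset such that:

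- the type of $(v,0)$ is $t$ for $v\in O$ and $h$ for $v\notin O$;
- if $e=1$, then $r\notin O$;
- if $e=0$, then the trace of $r$ differs from $T'$.

We claim that $uT'$ has a challenge iff $T'$ supports the interface of some head over $u$. The residual by $u$ then depends only on a set of interfaces, and there are finitely many of those.

Suppose that $T'$ supports the interface of a head. Shift the supporting model $k$ steps into the future. For $i<k$, label $(v,i)$ by $t_i$ if $v\in O$ and by $h_i$ otherwise. At such a time, a point of $O$ sees only the label $t_i$, and every other point sees exactly the labels $h_i$ and $t_i$. Hence L1 holds. Condition L2 is clear, and L3 holds because eventualities not fulfilled before time $k$ pass into the shifted model. The history satisfies (2) for $uT'$, its last clause by the conditions on $e$.

Conversely, take a product challenge to $T=uT'$, over a poset $F$. By $\Delta_T$, the trace of every point is pointwise contained in $T$. Call a point *total* if its trace is $T$. The total points form an upset and have the classical types of $T$. Restricting the model to the points above a non-total point gives another challenge.

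If some point sees no total point, restrict to the points above it. Now total points are either absent or cofinal, and further restrictions preserve this. Next restrict to the points above a non-total $v$ whose tuple of types at times $0,\dots,k$ is maximal among non-total points. By monotonicity, all non-total points now have the same types $h_0,\dots,h_k$.

If total points exist, let $O$ be their set and $t_0,\dots,t_k$ their types. Otherwise let $O$ be the whole poset and $t_i=h_i$; in this case $\Delta_T$ gives $h_i\cap P=u_i$ for $i<k$. Either way we obtain a head over $u$. If $e=1$, we are in the first case and $r\notin O$. If $e=0$, the trace of $r$ differs from $T$ at some time $\ge k$. So the model from time $k$ onwards shows that $T'$ supports the interface. ∎

## 5 Simulating Automata in Persistent Models

### 5.1 Relay automata

**Definition 3.** A *relay automaton* over $\Lambda$ is a nondeterministic finite automaton with an initial state $q_0$ and finitely many *channels*. Each transition consumes one letter and may be *flagged*. On each channel it *writes* at most one bit and *reads* at most one bit. These bits are only labels and do not restrict when the transition may be taken.

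A run with infinitely many flagged transitions is cut after each of them into *rounds* $0,1,2,\dots$. Let $\mathrm{wr}^c_k$ and $\mathrm{rd}^c_k$ be the words written and read on channel $c$ in round $k$. Such a run is *accepting* if, for all but finitely many pairs $(k,c)$,

$$\text{one of }\mathrm{wr}^c_k\text{ and }\mathrm{rd}^c_{k+1}\text{ is a prefix of the other.}\tag{3}$$

Relay automata without channels are Büchi automata with acceptance on transitions.

**Lemma 6.** *Every finite-state $\Sigma^1_1$ set $K\subseteq\Lambda^\omega$ is the language of a relay automaton. It can be computed from an index of $K$ and a finite automaton for $\xi_K$. Moreover, in each accepting run, the words written on one of its channels are $0^{n_k}1$ with $n_k\to\infty$.*

*Proof.* A nonempty word over any finite alphabet can be sent on several channels in lockstep. We use one channel for each bit of a fixed-length code for the letters, and an *end channel* carrying $1$ at the last letter and $0$ before it. In each round we write exactly one word and read exactly one word on such a *compound channel*. Then (3) for all its components says that the two words are equal, because the end channel forces equal lengths.

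Let $\Xi$ be the alphabet of the words $\xi_K(x)$. The set $K'=\xi_K(K)$ is $\Sigma^1_1$. Choose $\mathcal B$ for it as in Section 2.2. Code pairs $(u,s)\in\Xi^*\times\mathbb N^*$ with $|s|\le|u|$ by words $\langle u,s\rangle$ over an alphabet disjoint from $\Xi$.

Let $M$ be a nondeterministic one-tape Turing machine that behaves as follows. On input $\langle u,s\rangle v$ with $v\in\Xi^+$, it guesses a number $m$ and halts with output $\langle uv,sm\rangle$, provided that
$$\big((uv)|(|s|+1),\,sm\big)\in\mathcal B.$$
It has no other halting computations. Write configurations as words, with an initial or halting configuration consisting of the state followed by the input or output. A step rewrites a factor of bounded length, so a finite control with two one-way heads can check it.

The automaton computes $\xi_K(x)$ in its control and has three compound channels $I,J,J'$. In round $k$ it writes on $I$, one letter per step, the factor $v_k$ of $\xi_K(x)$ consumed in that round. Meanwhile it performs two tasks in succession, and it raises the flag when they are finished.

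1. It reads from $J$ and $J'$, keeping the head on $J'$ one configuration ahead. It runs a test which, when the two words are equal, succeeds exactly if they have the form $c_0\#\cdots\#c_n$, where each $c_{i+1}$ follows from $c_i$ by one step of $M$ and $c_n$ is halting. If the test fails, the run is blocked. The last configuration on $J$ is still unread.
2. It writes the same word $H_k$ on $J$ and $J'$. This word begins with the initial configuration for the input $Dv$. Here $D$ is the output in the last configuration on $J$, and $v$ is the word read from $I$; both are copied letter by letter. The rest of $H_k$ is empty or is $\#$ followed by a guessed word.

Consider an accepting run on $x$. For all $k$ from some $k_0$ on, round $k+1$ reads what round $k$ wrote. So $H_k$ is a halting computation of $M$, with some output $\langle u_k,s_k\rangle$, and the input of $H_{k+1}$ is $\langle u_k,s_k\rangle v_k$. Hence $u_{k+1}=u_kv_k$, and $s_{k+1}$ extends $s_k$ by one number. As $\mathcal B$ is prefix-closed, the limit of the $s_k$ witnesses
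$$u_{k_0}v_{k_0}v_{k_0+1}\cdots\in K'.$$
This word shares a suffix with $\xi_K(x)$, so $x\in K$ by (1). Also $|H_k|\to\infty$, so the end channel of $J$ is as claimed.

Conversely, let $f$ witness $\xi_K(x)\in K'$. In rounds $0$ and $1$, let the automaton read from $J$ and $J'$ a single halting configuration with output $\langle\varepsilon,\varepsilon\rangle$. Complete round $0$ arbitrarily. Let every other word read be the one written in the previous round. For $k\ge1$, let $H_k$ be a computation with output $\langle v_0\cdots v_{k-1},f|k\rangle$. It depends only on earlier rounds, and round $k$ lasts as long as its two tasks require. This run is accepting. ∎

### 5.2 Storing a word in a poset

For a triple $X=(s,t,b)$ of formulas, put $t^+=b\wedge(t\vee(t\to s))$ and
$$\mathrm{next}(X)=(t,\,t^+,\,b),\qquad\mathrm{bit}(X)=(t^+\to t)\to\big(b\vee(t\to s)\big).$$
These operations are propositional, so they also act on triples of upsets of a poset $F$. We call such triples *seeds*. A seed $\sigma$ *generates* the infinite binary word whose $j$th bit is $1$ iff $\mathrm{bit}(\mathrm{next}^j(\sigma))=F$.

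For a binary word $z=z_0\cdots z_{n-1}$, let $G(z)$ have points $\ell_0,\dots,\ell_n$, together with a point $e_j$ for each $j$ with $z_j=0$. Its strict order consists of the pairs
$$\ell_j\prec\ell_i\ \ (i\le j-2),\qquad e_j\prec\ell_i\ \ (i\le j),\qquad e_j\prec e_i\ \ (i<j).$$
This relation is transitive. The $\ell_j$ of even index, those of odd index, and the $e_j$ form three chains. So $G(z)$ has *width* at most three: no antichain has more than three points.

Suppose that $F$ contains $G(z)$, and that every other point of $F$ is above all of $G(z)$ or below all of it. Let $B_0$ be the set of points above it. Define the upsets and seeds
$$B_j=B_0\cup\{\ell_i\mid i<j\}\quad(j\le n+1),\qquad\sigma_j=(B_j,B_{j+1},B_{n+1})\quad(j\le n).$$

**Lemma 7.** *Let $j<n$. Then $\mathrm{next}(\sigma_j)=\sigma_{j+1}$. If $z_j=1$, then $\mathrm{bit}(\sigma_j)=F$. If $z_j=0$, then $\mathrm{bit}(\sigma_j)$ contains no point below $G(z)$.*

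*Proof.* Write $\sigma_j=(s,t,b)$. Since $t\setminus s=\{\ell_j\}$, the upset $t\to s$ consists of the points that do not see $\ell_j$. Within $b$, these are the points of $B_j$ and $\ell_{j+1}$. Hence $t^+=B_{j+2}$, which proves the first claim.

Likewise, $t^+\to t$ consists of the points that do not see $\ell_{j+1}$. A point therefore satisfies the antecedent of $\mathrm{bit}(\sigma_j)$ and not its consequent iff it lies outside $b$, sees $\ell_j$, and does not see $\ell_{j+1}$. The points outside $b$ are the $e_i$ and those below $G(z)$. Among them only $e_j$ qualifies, and it exists iff $z_j=0$. ∎

### 5.3 From automata to formulas

Let $\mathcal A$ be a relay automaton. Add a sink state with unflagged loops, so that every state has a transition for every letter and there are at least two transitions.

The set $A$ of auxiliary atoms contains one atom $\delta$ for each transition, and three triples of atoms $X_c,Y_c,Z_c$ for each channel $c$. The triple $Z_c$ holds the seed of the current round. The triple $X_c$ steps through that seed as bits are written, and $Y_c$ steps through the previous seed as bits are read. We use these abbreviations.

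- For $a\in\Lambda$, $\chi_a=\bigwedge_{p\in a}p\wedge\bigwedge_{p\in P_0\setminus a}\neg p$.
- $\mathrm{go}(q)$ is the disjunction of $\delta\wedge\chi_a$ over the transitions $\delta$ leaving $q$, where $a$ is the letter of $\delta$.
- $X_c^\delta$ is $\mathrm{next}(X_c)$ if $\delta$ writes on $c$, and $X_c$ otherwise. $Y_c^\delta$ is defined likewise for reading.
- $\mathrm{idle}$ is the disjunction of the unflagged transitions.
- $\mathrm{alarm}$ is the disjunction of all $\delta\wedge\mathrm{bit}(X_c)$ where $\delta$ writes $0$ on $c$, and all $\delta\wedge\mathrm{bit}(Y_c)$ where $\delta$ reads $0$ on $c$.

Equivalences between triples are read componentwise. Let $\varphi_{\mathcal A}$ be the conjunction of all instances of the following formulas.

**F1.** $\Box(p\vee\neg p)$ for $p\in P_0$, and $\Box\neg\neg p$ for $p\in A$.

**F2.** $\mathrm{go}(q_0)$, and $\Box(\delta\to\bigcirc\mathrm{go}(q))$ where $q$ is the target of $\delta$.

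**F3.** $\Box\big(\delta\to(\bigcirc X_c\leftrightarrow X_c^\delta)\wedge(\bigcirc Y_c\leftrightarrow Y_c^\delta)\wedge(\bigcirc Z_c\leftrightarrow Z_c)\big)$ for unflagged $\delta$.

**F4.** $\Box\big(\delta\to(\bigcirc Y_c\leftrightarrow Z_c)\wedge(\bigcirc X_c\leftrightarrow\bigcirc Z_c)\big)$ for flagged $\delta$.

**F5.** $\Box(\delta\to\mathrm{bit}(X_c))$ if $\delta$ writes $1$ on $c$, and $\Box(\delta\to\mathrm{bit}(Y_c))$ if $\delta$ reads $1$ on $c$.

**F6.** $(\Diamond\Box\,\mathrm{idle}\vee\Box\Diamond\,\mathrm{alarm})\to\Box\bigwedge A$.

The classical models of $\varphi_{\mathcal A}$ are exactly the traces $x^A$ with $x\in\Lambda^\omega$. Indeed, F1 forces this form, and on such a trace every $\mathrm{go}(q)$ and every consequent in F3–F6 is true.

**Lemma 8.** *If $x^A$ has a product challenge over a poset $F$, then $\mathcal A$ has an accepting run on $x$. In this run, for all large $k$, each $\mathrm{wr}_k^c$ is a prefix of a word generated by a seed of $F$. If $\mathcal A$ has no channels, any $\mathrm{ITL^e}$-challenge yields an accepting run.*

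*Proof.* By F1 and $\Delta_{x^A}$, the visible atoms at the root follow $x$. So the root misses an auxiliary atom at some time. By F6, $\mathrm{idle}$ fails at the root infinitely often, and $\mathrm{alarm}$ holds there only finitely often.

By F2 we can successively choose transitions $\delta_i$, true at $(r,i)$, that form a run on $x$. Infinitely many are flagged, since $\mathrm{idle}$ fails infinitely often. So far we have used only truth along the orbit of the distinguished world, which proves the last claim.

Since $\delta_i$ holds at $(r,i)$, the equivalences that it triggers in F3 and F4 are equalities between upsets of $F$. Fix a channel $c$ and $k\ge1$. By F3, $Z_c$ has a constant value $\sigma$ during round $k$. By F4, $\sigma$ is the value of $X_c$ at the start of round $k$, and of $Y_c$ at the start of round $k+1$. Thus $\mathrm{next}^j(\sigma)$ is the value of $X_c$ when bit $j$ of $\mathrm{wr}^c_k$ is written, and of $Y_c$ when bit $j$ of $\mathrm{rd}^c_{k+1}$ is read.

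If such a bit is $1$, then $\mathrm{bit}(\mathrm{next}^j(\sigma))=F$ by F5. If it is $0$ and round $k$ begins after the last alarm at the root, then $r\notin\mathrm{bit}(\mathrm{next}^j(\sigma))$. For large $k$, both words are therefore prefixes of the word generated by $\sigma$, and (3) holds. ∎

**Lemma 9.** *If $\mathcal A$ accepts $x$, then $x^A$ has a product challenge over a poset of width at most three with a greatest element. If $\mathcal A$ has no channels, this poset is the two-element chain.*

*Proof.* Fix an accepting run $\delta_0\delta_1\cdots$. For each pair $(k,c)$ satisfying (3), take a copy $G_k^c$ of $G(z)$, where $z$ is the longer of the two words. Stack these copies in lexicographic order of $(k,c)$, each entirely below the next. Add a root $r$ and a greatest point $\infty$, and call the result $F$.

Let $\sigma^c_k$ be the seed $\sigma_0$ associated with $G_k^c$ in Section 5.2. For the finitely many other pairs, and for $k=-1$, put $\sigma_k^c=(F,F,F)$. This seed is fixed by $\mathrm{next}$, and $\mathrm{bit}$ maps it to $F$.

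At a time $i$ in round $k$, define the valuation as follows.

- The visible atoms true at each point are those in $x_i$.
- The atom $\delta_i$ is true everywhere. Other transition atoms are true only at $\infty$.
- The values of $Z_c,X_c,Y_c$ are $\sigma_k^c$, $\mathrm{next}^j(\sigma_k^c)$ and $\mathrm{next}^{j'}(\sigma_{k-1}^c)$. Here $j$ and $j'$ count the bits written and read on $c$ earlier in the round.

The point $\infty$ has trace $x^A$. So it satisfies $\varphi_{\mathcal A}$, and the root satisfies F1 and $\Delta_{x^A}$. At all other points, $\delta_i$ is the only transition atom true at time $i$. Hence F2–F4 hold at the root by construction, and F5 holds by Lemma 7.

For F6, let $v\ne\infty$. The formula $\mathrm{idle}$ fails at $v$ whenever $\delta_i$ is flagged. For all large $k$, the posets $G_k^c$ exist and lie above $v$. By Lemma 7, $\mathrm{alarm}$ therefore fails at $v$ at all large times. Thus the antecedent of F6 can hold only at $\infty$, where the consequent holds too.

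Finally, the root misses a transition atom at time $0$, so the model is a challenge. ∎

## 6 Characterisations of Expressive Power

### 6.1 Temporal safe beliefs

**Theorem 1.** *Let $\mathrm X$ be $\mathrm{ITL^e}$ or GTL. A Büchi automaton for $\mathrm{SB_X}(\varphi)$ can be computed from $\varphi$, so the existence of an X-safe belief is decidable. A set is definable in X iff it is projectively definable in X iff it is $\omega$-regular.*

*Proof.* Condition (2) and classical satisfaction are MSO-definable. The first claim thus follows from Proposition 3 and Lemmas 2 and 3. It also shows that projectively definable sets are $\omega$-regular, and definable sets are clearly projectively definable.

If $L$ is $\omega$-regular, let $\mathcal A$ be a relay automaton without channels for its complement. By Lemmas 8 and 9, $x^A$ has an X-challenge iff $x\notin L$. Hence $\varphi_{\mathcal A}$ defines $L$. ∎

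The last formula also defines $L$ in THT. Both semantics can therefore be translated effectively into TEL with auxiliary atoms.

**Theorem 2.** *Let $L\subseteq\Lambda^\omega$.*

1. *$L$ is definable in $\mathrm{ITL^p}$ iff it is finite-state and $\Pi^1_1$.*
2. *$L$ is projectively definable in $\mathrm{ITL^p}$ iff it is finite-state and $\Sigma^1_2$.*

*In both cases the formula can be chosen so that all its classical models are temporal equilibrium models.*

*Proof.* The conditions are necessary by Lemmas 4 and 5 and the closure properties in Section 2.2.

Let $L$ be finite-state and $\Pi^1_1$, and let $\mathcal A$ be the automaton that Lemma 6 provides for its complement. By Lemmas 8 and 9, $x^A$ has an $\mathrm{ITL^p}$-challenge iff $x\notin L$. So $\varphi_{\mathcal A}$ defines $L$.

A finite poset has finitely many seeds. The words they generate cannot have prefixes $0^n1$ for infinitely many $n$. By Lemmas 6 and 8, no $x^A$ has a THT-challenge, so every classical model of $\varphi_{\mathcal A}$ is an equilibrium model.

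Now let $L$ be finite-state and $\Sigma^1_2$. Write $L=\{x\mid\exists y\,(x,y)\in E\}$ for a $\Pi^1_1$ set $E\subseteq(\Lambda\times\{0,1\})^\omega$. Define
$$L'=\{(x,y)\mid(\xi_L(x),y)\text{ shares a suffix with }(\xi_L(x'),y')\text{ for some }(x',y')\in E\}.$$
Any such $(x',y')$ results from $(x,y)$ by replacing a finite prefix with another finite word. The quantifier is thus a number quantifier, and $L'$ is $\Pi^1_1$. Since $E\subseteq L'$, it follows from (1) that $L'$ projects onto $L$.

Sharing a suffix is unaffected by finite prefixes. The residual of $L'$ by $(u,v)$ therefore depends only on $u^{-1}L$, so $L'$ is finite-state. Apply the first part to $L'$, using one more visible atom for $y$, and then hide that atom. ∎

**Theorem 3.** *Deciding whether a formula has an $\mathrm{ITL^p}$-safe belief is $\Sigma^1_2$-complete.*

*Proof.* Membership follows from Lemma 4. For hardness, let $N\subseteq\mathbb N$ be $\Sigma^1_2$. Choose a $\Pi^1_1$ relation $E$ such that $n\in N$ iff $E(n,y)$ for some $y\in\{0,1\}^\omega$. Let $L_n$ be the set of words that share a suffix with some $y$ satisfying $E(n,y)$.

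As above, $L_n$ is $\Pi^1_1$, uniformly in $n$. It has exactly one residual, and it is nonempty iff $n\in N$. By the uniformity in Lemma 6, a formula defining $L_n$ can be computed from $n$. ∎

A formula with a temporal equilibrium model has an ultimately periodic one, by $\omega$-regularity. Over $\mathrm{ITL^p}$ we have instead the following. Its second part parallels results of Finkel (2009) on automata over infinite words.

**Corollary 1.**

1. *Some formula has $\mathrm{ITL^p}$-safe beliefs, none of which is hyperarithmetical.*
2. *For some formula with one visible atom, the statement "every visible trace extends to an $\mathrm{ITL^p}$-safe belief" is independent of ZFC, provided ZFC is consistent.*

*Proof.* The non-hyperarithmetical binary words form a nonempty $\Sigma^1_1$ set, and the constructible ones form a $\Sigma^1_2$ set (see Moschovakis 2009). Each has one residual, so Theorem 2 applies. For the second set, ZFC proves that the quoted statement is equivalent to "every real is constructible", which is independent by the theorems of Gödel and Cohen. ∎

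### 6.2 Pearce's completions

Cabalar et al. also lift Pearce's fixpoint characterisation to THT. Over $\mathrm{ITL^p}$, call a set $E$ of formulas a *completion* of $\varphi$ if it is consistent and equals the set of consequences of $\{\varphi\}\cup\{\neg\psi\mid\psi\notin E\}$. Write $\mathrm{Th}(T)=\{\psi\mid T\models\psi\}$.

**Proposition 4.** *The completions of $\varphi$ over $\mathrm{ITL^p}$ are the sets $\mathrm{Th}(T)$ such that $T\models\varphi$ and $T$ has no product challenge whose poset has a greatest element.*

*Proof.* Let $E$ be a completion, and take a product model of it. The root satisfies $\psi$ if $\psi\in E$, and $\neg\psi$ otherwise. Applied to the formulas $\bigcirc^ip$, this shows that all points have the same trace $T$. Hence $E=\mathrm{Th}(T)$.

Put $N_T=\{\neg\psi\mid T\not\models\psi\}$. In a product model of $N_T$, all traces are pointwise contained in $T$. It follows that $\mathrm{Th}(T)$ is a completion iff $T\models\varphi$ and the root of every product model of $\{\varphi\}\cup N_T$ has trace $T$.

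If a challenge to $T$ has a greatest point, that point has trace $T$ by $\Delta_T$. The root then satisfies $N_T$ by monotonicity, and its trace is not $T$.

Conversely, take a product model of $\{\varphi\}\cup N_T$ whose root does not have trace $T$, and add a greatest point with trace $T$. By induction on formulas, truth at the old worlds is unchanged. Only implication needs attention. If $\alpha\to\beta$ fails at the new point at time $i$, then $\neg\bigcirc^i(\alpha\to\beta)\in N_T$, so it already failed at every old point at time $i$. The enlarged model satisfies $\varphi$ and $\Delta_T$, so it is a challenge. ∎

**Corollary 2.** *Theorems 2 and 3 hold for completions over $\mathrm{ITL^p}$, each identified with its trace.*

*Proof.* The proofs of Lemmas 4 and 5 apply to posets with a greatest element, provided we keep that element in the countable subposet of Lemma 4. Lemma 8 applies to all posets, and the poset of Lemma 9 has a greatest element. ∎

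## 7 Conclusions

We have determined the expressive power of the safe beliefs of single formulas, with auxiliary atoms, over three logics of unbounded depth. Over $\mathrm{ITL^e}$ and GTL it is that of TEL. Over $\mathrm{ITL^p}$ there are exactly two limits: the quantifier complexity of the definition, and the finiteness of the set of residuals.

Product models of width one give $\omega$-regular sets, while width three suffices for our lower bounds. We do not know which sets are definable at width two. We also leave open the exact complexity of the two decidable cases. For $\mathrm{ITL^e}$, our construction gives only a non-elementary bound.

## Appendix A. Proofs

**Proof of Proposition 1.** By monotonicity and persistence, $S^i$ maps the worlds above $v$ onto the worlds above $S^i(v)$. This gives the case of implication in an induction on formulas. The other cases are immediate. ∎

**Proof of Proposition 2.** Types satisfy L1–L3 by the semantics. Conversely, put $V(v)=\lambda(v)\cap P$ and show by induction on $\psi\in\Phi$ that $\psi\in\lambda(v)$ iff $v\models\psi$. Condition L1 handles the propositional connectives, and L2 handles $\bigcirc$.

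If $\alpha\,\mathsf U\,\beta\in\lambda(v)$, then L3 gives a least $k$ with $\beta\in\lambda(S^k(v))$, and L2 puts $\alpha$ in all earlier labels. If $v\models\alpha\,\mathsf U\,\beta$ with witness $k$, apply L2 backwards from $S^k(v)$. The case of $\mathsf R$ is the same with membership and truth replaced by non-membership and falsity. ∎

**Proof of Proposition 3.** The entailment in Definition 1 says that there is no challenge. If $T\models\varphi$, the THT model whose two points both have trace $T$ shows consistency.

Conversely, let $T$ be safe and let $w$ satisfy $\{\varphi\}\cup\Delta_T$. By the entailment and $\Delta_T$, every world above $S^i(w)$ has valuation $T_i$. By induction on formulas, such a world satisfies exactly the formulas classically true in $T_iT_{i+1}\cdots$. Hence $T\models\varphi$. The inclusions follow from those between the classes of models. ∎

**Proof of Lemma 1.** Keep the root, the nodes of $Q$, and the nodes whose label differs from that of their parent. Send each node to the greatest kept node below or equal to it. This is a retraction, and chains in its image have at most $h=1+m+|\Phi|$ nodes.

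Now add a distinct name to the label of each node of $Q$. While two siblings have isomorphic labelled subtrees, map one subtree onto the other and fix everything else. Neither subtree contains a name, so each step is a retraction fixing $Q$. The composite of all steps is again such a retraction.

In the final tree, no two siblings have isomorphic subtrees. There are at most $a=2^{|\Phi|}(m+1)$ labels. Up to isomorphism there are thus at most $n_j$ such trees of height at most $j$, where $n_1=a$ and $n_{j+1}=a\,2^{n_j}$. The final tree has height at most $h$ and branching at most $n_h$, so we may take $f(m)=(n_h+1)^h$. ∎
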